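\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{asu}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\sig}{\bm{\sigma}}
\newcommand{\ve}{\varepsilon}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\Ent}{\operatorname{Ent}}

\begin{document}

\title{Metropolis-within-Gibbs with localized computations: optimal error and bias bounds uniform in dimension and iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bayesian recovery of the initial state of a large system of differential equations requires many forward solves. When interactions are local, the accelerated Metropolis-within-Gibbs (a-MwG) sampler of Liu and Tong recomputes the solution only within distance $L$ of the modified block. Their error bound covers one update of an exact trajectory, whereas the sampler keeps updating its own approximations. Under the same Lipschitz assumption, we show that these errors do not accumulate. After any number of updates in any order, the error is at most a constant times $(\kappa T)^{L+1}/(L+1)!$ times the largest displacement of a block. Here $\kappa$ is the Lipschitz constant of the drift and $T$ is the observation time. This rate is optimal, and its leading exponent is twice that of the earlier bound. For deterministic dynamics and priors of bounded support, we then prove that the marginals of a-MwG approach the posterior marginals geometrically fast, up to a bias of the same optimal order. The constants do not depend on the dimension $n$, and neither log-concavity nor weak coupling is assumed. A fixed marginal accuracy therefore costs $O(n)$ in total. The results extend to the Lorenz 96 model, whose drift is not globally Lipschitz.
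\end{abstract}

\section{Introduction}

\subsection{Bayesian inversion and MCMC}
In data assimilation, one observes a spatially extended system at time $T$ and asks for its state $\x\in\mathbb R^n$ at time $0$. Given a prior $p_0$ and data $\y$ with likelihood $p_l$, the Bayesian answer is the posterior
\[
\pi(d\x)\propto p_l(\y|\x)\,p_0(d\x).
\]
It is usually explored by Markov chain Monte Carlo (MCMC). For large $n$, one must control both the number of iterations and the work per iteration, most of which goes into solving the dynamics.

\subsection{Spatial localization and block updates}
The Metropolis-within-Gibbs (MwG) sampler divides $\x$ into $m$ small blocks and updates them in turn. One pass through the blocks is called a sweep. Morzfeld, Tong and Marzouk \cite{MTM} obtained convergence rates per sweep that are independent of $n$ for Gaussian targets with local structure. This was extended to MALA-within-Gibbs for block-wise log-concave targets in \cite{TMM}. Chen, Majda and Tong \cite{CMT} showed that local covariance structure arises from stochastic differential equations (SDEs) with short-range interactions.

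More recent work asks how local approximations affect marginals. Cui, Liu and Tong \cite{CLT} bound the marginal error of an approximate density independently of $n$, under a locality condition that they verify for classes of strongly log-concave distributions. The marginal bias of unadjusted Langevin chains is studied in \cite{CCNW,LZ}.

\subsection{Repeated local computation}
Each MwG update requires a forward solve, so a sweep costs $O(n^2)$. Liu and Tong \cite{LT} reduced this to $O(nL)$. Their a-MwG sampler stores a trajectory and recomputes only the blocks within distance $L$ of the proposed change. Their main result \cite[Theorem 1]{LT} assumes that the stored trajectory is exact. If one block is then moved by a distance $D$, the mean square error of every block at time $t$ is at most
\begin{equation}\label{old}
C_2D^2e^{2C_1t}e^{-C_d(L+1)},\qquad C_1=(e^{C_d}+e^{-C_d}+1)(C_{\f}+C_{\sig}+1).
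\end{equation}
Here $C_d>0$ is arbitrary, $C_2=\max\{2C_{\f}/C_1,1\}$, and $C_{\f},C_{\sig}$ are squared Lipschitz constants. The best $C_d$ gives a root mean square error of $D\exp(-\frac12L\log L+O(L))$.

After the first accepted proposal, the stored trajectory is no longer exact. So \eqref{old} controls neither the later iterations nor the distribution of the samples. The results of the previous subsection do not fill this gap. The posterior of a nonlinear model need not be log-concave, and the a-MwG states do not form a Markov chain, since the stored trajectory depends on their history. We know of no earlier bound on the accumulated error or on the bias of this sampler.

We prove the following, with $\kappa=\sqrt{C_{\f}}$.
\begin{enumerate}
\item After any number of updates, the error is $O\big(D(\kappa T)^{L+1}/(L+1)!\big)$, where $D$ is the largest displacement of a block (Theorems \ref{thm:run} and \ref{thm:euler}).
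\item For deterministic dynamics and priors of bounded support, a marginal of a-MwG after $K$ sweeps is within $O\big(e^{-cK}+(\kappa T)^{L+1}/(L+1)!\big)$ of the posterior marginal in total variation. This holds uniformly in $n$, $K$ and $L$, for arbitrarily large $\kappa$ and $T$ (Theorem \ref{thm:bias}).
\item Both rates in $L$ are attained up to constant factors (Proposition \ref{prop:sharp}).
\end{enumerate}

Factorial decay of a single perturbation is classical. It underlies Lieb--Robinson bounds \cite{LR}, and a version for linear equations on graphs appears in \cite{CLT}. Tracking outdated values is also familiar from asynchronous waveform relaxation \cite{Mitra}, where the initial condition is fixed. Our new observation is that, even when the initial condition keeps changing, an outdated initial value can reach a block only through more than $L$ interactions.

For the second result we adapt ideas from one-dimensional spin systems, which mix rapidly at every temperature \cite{HS89,Zeg}. We use the recursion for entropy inequalities of Cesi \cite{Cesi} and of Dai Pra, Paganoni and Posta \cite{DPP}. Blanca and Rafid \cite{BR} recently passed from such inequalities to entropy contraction for heat-bath sweeps in which each update commutes with all but boundedly many others. We need, and prove, a counterpart for Metropolis updates with interactions of unbounded range.

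\subsection{Organization and notation}
Section \ref{sec:setup} describes the model and the sampler. Section \ref{sec:main} states the main results. Section \ref{sec:ex} treats the Lorenz 96 model and a linear flow that gives the lower bounds, and Section \ref{sec:con} concludes. Proofs are collected in the Appendix.

We write $\x=[\x_1,\dots,\x_m]$ with $\x_j\in\mathbb R^b$, $n=mb$ and $m\ge3$. Block indices are taken modulo $m$, the cyclic distance is $d(i,j)$, and $B(i,r)=\{j:d(i,j)\le r\}$. The Euclidean and operator norms are $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $\|Z\|_{L^2}=(\E\|Z\|^2)^{1/2}$. Total variation is $\|\mu-\mu'\|_{\rm TV}=\sup_E|\mu(E)-\mu'(E)|$.

Replacing block $i$ of $\x$ by $\xi$ gives $\x^{i,\xi}$. For a function $g$ on a product space and $i\ne j$, let
\begin{align*}
\osc_ig&=\sup|g(\x)-g(\x^{i,\xi})|,\\
\osc_{ij}g&=\sup\big|g(\x)-g(\x^{i,\xi})-g(\x^{j,\xi'})+g((\x^{i,\xi})^{j,\xi'})\big|.
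\end{align*}
The letters $C,c$ denote positive constants whose values can change between occurrences. They depend only on $b$, $T$ and the constants in our assumptions, and never on $m$, $L$ or the number of iterations.

\section{Problem setup}\label{sec:setup}

\subsection{The inverse initial value problem}
As in \cite{LT}, the dynamics is
\begin{equation}\label{sde}
d\x_j(t)=\f_j(t,\x_{j-1}(t),\x_j(t),\x_{j+1}(t))\,dt+\sig_j(t,\x_j(t))\,d\W_j(t),\qquad t\in[0,T],
\end{equation}
where the $\W_j$ are independent standard Brownian motions in $\mathbb R^b$.

\begin{asu}\label{lip}
The coefficients are measurable. There are $C_{\f}=\kappa^2>0$, $C_{\sig}\ge0$ and $M\ge1$ such that, for all $j,t$, all $u,u'\in\mathbb R^{3b}$ and all $v,v'\in\mathbb R^b$,
\[
\|\f_j(t,u)-\f_j(t,u')\|^2\le C_{\f}\|u-u'\|^2,\qquad
\|\sig_j(t,v)-\sig_j(t,v')\|_F^2\le C_{\sig}\|v-v'\|^2,
\]
and $\|\f_j(t,0)\|,\|\sig_j(t,0)\|_F\le M$.
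\end{asu}

This is the Lipschitz assumption of \cite{LT}, together with the usual bound at the origin for well-posedness. The value of $M$ does not enter Theorems \ref{thm:run} and \ref{thm:euler}. If the condition on $\sig_j$ is given in operator norm, replace $C_{\sig}$ by $bC_{\sig}$.

The solution started from $\x$ is denoted by $\Phi(\x,t)$. The noise is \emph{additive} if $C_{\sig}=0$, which includes ordinary differential equations. In that case we fix continuous versions of $\int_0^t\sig_j\,d\W_j$ and solve all equations path by path.

In \cite{LT} the data are $\y=\mathbf H\Phi(\x,T)+\mathcal N(0,\mathbf R)$. The likelihood is computed from $S$ Brownian paths drawn once at the start:
\begin{equation}\label{like}
p_l(\y|\x)\propto\frac1S\sum_{a=1}^S\exp\Big(-\frac12\big\|\mathbf R^{-1/2}\big(\y-\mathbf H\Phi^{(a)}(\x,T)\big)\big\|^2\Big),
\end{equation}
where $\Phi^{(a)}$ is driven by the $a$th path. For deterministic dynamics, $S=1$.

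\subsection{MwG and its accelerated version}
A sweep of MwG visits $i=1,\dots,m$. At block $i$, it draws $\xi$ from the prior conditioned on the other blocks. It accepts $\x'=\x^{i,\xi}$ with probability $\min\{1,p_l(\y|\x')/p_l(\y|\x)\}$.

Fix an integer $L\ge0$ and write $B_i=B(i,L)$. A \emph{run} is a sequence of states $\x^0,\x^1,\dots$ with centers $i_1,i_2,\dots$, such that $\x^k$ and $\x^{k-1}$ agree outside block $i_k$. Its \emph{stored trajectories} are $\z^0=\Phi(\x^0,\cdot)$ and, for $k\ge1$,
\begin{equation}\label{local}
\begin{aligned}
\z^k_j&=\z^{k-1}_j,&&j\notin B_{i_k},\\
d\z^k_j&=\f_j(t,\z^k_{j-1},\z^k_j,\z^k_{j+1})\,dt+\sig_j(t,\z^k_j)\,d\W_j,\quad \z_j^k(0)=\x_j^k,&&j\in B_{i_k}.
\end{aligned}
\end{equation}
The local surrogate estimated by \eqref{old} is $\z^1$.

The a-MwG sampler \cite[Algorithm 1]{LT} uses the proposal rule of MwG. It computes a candidate trajectory by one step of \eqref{local}, for each Brownian path. It then forms the likelihood ratio with the candidate and stored trajectories in place of the exact ones. The candidate is stored if the proposal is accepted, and discarded otherwise. Thus the accepted states form a run, and appending the current proposal gives another run. The full system is solved only at initialization.

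\section{Accuracy of repeated local computation}\label{sec:main}

\subsection{Local surrogates along a run}
Define
\begin{equation}\label{eps}
\ve_L(t)=2e^{(3\kappa+C_{\sig}/2)t}\,\frac{(\kappa t)^{L+1}}{(L+1)!},\qquad
D^k_j=\max_{0\le q\le k}\|\x^k_j-\x^q_j\|,\qquad D^k=\max_jD^k_j .
\end{equation}

\begin{thm}\label{thm:run}
Let Assumption \ref{lip} hold and let $t\in[0,T]$. There are weights $w_1,\dots,w_m\ge0$ with sum at most one, depending only on $m$, $L$ and $\kappa t$, such that for every deterministic run and all $k,j$,
\begin{equation}\label{main}
\|\z^k_j(t)-\Phi_j(\x^k,t)\|_{L^2}\le\ve_L(t)\sum_{l=1}^mw_lD^k_{j+l}\le\ve_L(t)D^k .
\end{equation}
In the most recently computed domain, one also has
\begin{equation}\label{fresh}
\|\z^k_j(t)-\Phi_j(\x^k,t)\|_{L^2}\le2\ve_{L+1}(t)D^k,\qquad j\in B_{i_k}.
\end{equation}
If the noise is additive, both bounds hold path by path, with $\|\cdot\|$ in place of $\|\cdot\|_{L^2}$, simultaneously for all runs.
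\end{thm}

For fixed $t>0$ we have $\ve_L(t)=\exp(-L\log L+O(L))$. So already for $k=1$, the radius needed for a small tolerance is asymptotically half of that given by \eqref{old}. In this case, summing \eqref{main} over $j$ shows that $\ve_L(t)D^1$ even bounds the sum of the errors of all blocks.

For larger $k$, the history enters only through the displacements. If the blocks stay in a bounded set, the error is uniformly small over the whole run, and no global recomputation is needed. The pathwise statement applies to the runs produced by a-MwG, which depend on the noise through the acceptance decisions.

\subsection{Repeated local computation with Euler--Maruyama}
Let $\tilde\Phi$ and $\tilde\z^k$ be the Euler--Maruyama discretizations of \eqref{sde} and \eqref{local}, with step size $h$ and common Brownian increments.

\begin{thm}\label{thm:euler}
Under Assumption \ref{lip}, all conclusions of Theorem \ref{thm:run} hold for $\tilde\Phi$ and $\tilde\z^k$ at grid times $t\le T$, with the same constants. Moreover, there are random variables $\Xi_j(t)$, depending only on the Brownian increments, such that simultaneously for all runs and all $k$,
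\begin{equation}\label{adaptive}
\|\tilde\z^k_j(t)-\tilde\Phi_j(\x^k,t)\|\le\Xi_j(t)D^k,\qquad
\|\Xi_j(t)\|_{L^2}\le e^{t\sqrt{bC_{\sig}/h}}\,\ve_L(t).
\end{equation}
\end{thm}

The bound \eqref{adaptive} covers the implemented sampler even when the noise depends on the state. The price is a factor that depends on $h$, but not on $m$, $L$ or $k$.

\subsection{Agreement with MwG for Gaussian priors}
A first consequence is that a slowly growing radius makes a-MwG reproduce the output of MwG exactly, with high probability.

\begin{prop}\label{prop:gauss}
Let Assumption \ref{lip} hold with additive noise. Take the likelihood \eqref{like} and a nondegenerate prior $\mathcal N(0,\Sigma)$. Suppose that $\|\Sigma\|$, $\|\mathbf H\|$, $\|\mathbf R^{-1}\|$ and $\|\y\|^2/n$ are at most $M$. Start MwG and a-MwG from the same prior draw, and use the same Brownian paths and random numbers. The probability that their states ever differ during the first $K\ge1$ sweeps is at most $Cn^3K^2\sqrt S\,\ve_L(T)$.
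\end{prop}

This probability is below $\epsilon$ for some $L=O\big(\log(nKS/\epsilon)/\log\log(nKS/\epsilon)\big)$.

\subsection{Convergence to the posterior and total cost}
We now remove the dependence of the radius on $n$ and $K$, and compare the samples with the posterior itself.

\begin{asu}\label{post}
The dynamics is deterministic. For each $j$, $\nu_j$ is a probability measure on a compact set $\mathcal X_j\subset\{v\in\mathbb R^b:\|v\|\le M\}$. On $\mathcal X=\prod_j\mathcal X_j$,
\[
p_0(d\x)\propto e^{-V(\x)}\prod_j\nu_j(d\x_j),\qquad
p_l(\y|\x)\propto e^{-\ell(\x)},\qquad \ell(\x)=\sum_j\ell_j(\Phi_j(\x,T)).
\]
The function $V$ is continuous, with $\osc_iV\le M$ and $\osc_{ij}V\le Me^{-d(i,j)/M}$. For all $v,v'\in\mathbb R^b$,
\[
|\ell_j(v)-\ell_j(v')|\le M(1+\|v\|+\|v'\|)\|v-v'\|.
\]
\end{asu}

Admissible priors include uniform distributions on boxes, and centered Gaussians with a bounded banded precision matrix restricted to a box. Admissible likelihoods include partial observation of each block with independent Gaussian noise, where $M$ depends on $\max_j\|\y_j\|$. For Laplace or Student noise, $M$ does not depend on the data.

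\begin{thm}\label{thm:bias}
Let Assumptions \ref{lip} and \ref{post} hold. Let $\X^{(K)}$ be the state of a-MwG after $K$ sweeps, started anywhere in $\mathcal X$. There are $C,c>0$, depending only on $b,\kappa,M,T$, such that for all $m,K,L$ and every set $A$ of blocks,
\begin{equation}\label{bias}
\big\|\operatorname{Law}(\X^{(K)}_A)-\pi_A\big\|_{\rm TV}\le C|A|e^{-cK}+C|A|^2\,\frac{(\kappa T)^{L+1}}{(L+1)!},
\end{equation}
where $\pi_A$ is the posterior marginal on $A$. The same bound holds, uniformly in $h$, if both the posterior and the sampler use the Euler scheme with $T/h\in\mathbb N$.
\end{thm}

A sweep solves at most $m(2L+1)$ block equations. For fixed $|A|$, accuracy $\epsilon$ is reached with $K=O(\log(1/\epsilon))$ and $L=O(\log(1/\epsilon)/\log\log(1/\epsilon))$. The total number of block solves is then $O(n\log^2(1/\epsilon))$. Under Assumption \ref{post}, this proves the linear complexity anticipated in \cite{LT}. Taking $A$ to contain all blocks shows that $O(n\log^2(n/\epsilon))$ block solves suffice for the full posterior.

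The boundedness of the support cannot simply be dropped. Take $m=3$, $b=L=T=1$, $\f_1=-\x_2$, $\f_2=\f_3=0$ and a standard Gaussian prior. Observe $\x_1(1)$ with unit Gaussian noise, and let the datum be $0$. For every $L\geq 1$, a-MwG equals MwG. From $\x_1=\x_2=s$, the probability of accepting a move in either block tends to zero as $s\to\infty$. So convergence is not uniform in the starting point.

\section{Examples}\label{sec:ex}

\subsection{Lorenz 96 model}
The first test problem of \cite{LT} is
\begin{equation}\label{l96}
\dot u_p=(u_{p+1}-u_{p-2})u_{p-1}-u_p+8,\qquad p\in\mathbb Z/n\mathbb Z.
\end{equation}
With blocks of size $b\ge2$, it has the form \eqref{sde}. Its drift is quadratic, so \eqref{old} does not apply directly. The usual energy estimate only bounds the components by $O(\sqrt n)$. A weighted energy estimate, of the kind used by Zelik \cite{Zelik} for fluid equations on unbounded domains, removes this dependence on $n$.

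\begin{prop}\label{prop:l96}
Let $M\ge8$. Every solution of \eqref{l96} with $\|u(0)\|_\infty\le M$ satisfies $\|u(t)\|_\infty\le96M^2$ for all $t\ge0$. Set $\kappa=384M^2+5$ and $C_{\sig}=0$, and suppose that $2\sqrt b\,M\ve_L(T)\le1$. Then \eqref{main} and \eqref{fresh} hold for \eqref{l96} along every run in $[-M,M]^n$, and \eqref{bias} holds under Assumption \ref{post}.
\end{prop}

The required radius is independent of the dimension and of the number of sweeps. We have not tried to make its value realistic.

\subsection{Linear flow model}
One-way linear transport shows that the dependence on $L$ in our bounds is optimal.

\begin{prop}\label{prop:sharp}
Let $\kappa,T>0$, $L\ge0$, $m\ge2L+3$ and $\theta=(\kappa T)^{L+1}/(L+1)!$. There is a model satisfying Assumptions \ref{lip} and \ref{post}, with $b=M=1$, such that:
\begin{enumerate}
\item one update with $D^1=1$ produces an error of exactly $\theta$ in one block at time $T$;
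\item for one block and every $K\ge1$, the left side of \eqref{bias} is at least $\frac12\tanh(\theta/2)$.
\end{enumerate}
\end{prop}

\section{Conclusions}\label{sec:con}
The local computation of \cite{LT} can be repeated indefinitely. Its error after any number of updates has the same order in $L$ as the worst error of one update. For deterministic dynamics and priors of bounded support, this order also governs the bias of the marginals, and a fixed marginal accuracy costs $O(n)$.

Two limitations remain. Theorem \ref{thm:bias} uses the one-dimensional geometry of \eqref{sde}, and its constants can be very large for strongly coupled posteriors. For Gaussian priors and additive stochastic forcing, Proposition \ref{prop:gauss} reduces a-MwG to MwG, but does not give a convergence rate for MwG.

\section*{Appendix}

\subsection*{Auxiliary lemmas and their proofs}
Given a run, let $\tau_j(q)$ be the largest $p\le q$ such that $p=0$ or $j\in B_{i_p}$. This is the last update, up to $q$, at which block $j$ was computed. A pair $(j,k)$ and a word $s\in\{-1,1\}^r$ determine a walk
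\begin{equation}\label{walk}
(j_0,q_0)=(j,k),\qquad j_{l+1}=j_l+s_{l+1},\qquad q_{l+1}=\tau_{j_l}(q_l).
\end{equation}
Let $\mathcal L_r$ be the set of words in which one of the two signs occurs more than $L$ times.

\begin{lem}\label{lem:walk}
If $s\notin\mathcal L_r$, then $\x^{q_r}_{j_r}=\x^k_{j_r}$. Moreover, for $\theta\ge0$,
\begin{equation}\label{count}
\sum_{r\ge0}|\mathcal L_r|\frac{\theta^r}{r!}\le2e^{2\theta}\frac{\theta^{L+1}}{(L+1)!}.
\end{equation}
\end{lem}

\begin{proof}
Let $s\notin\mathcal L_r$. Then $|s_{l+1}+\dots+s_r|\le L$, so $j_l\in B_{j_r}$ for all $l\le r$. Suppose that $\x^{q_r}_{j_r}\ne\x^k_{j_r}$. Then $i_p=j_r$ for some $p$ with $q_r<p\le k$. Update $p$ recomputed every block $j_l$, so $q_l\ge p$ implies $q_{l+1}=\tau_{j_l}(q_l)\ge p$. Since $q_0\ge p$, induction gives $q_r\ge p$, a contradiction.

For $r\le L$ the set $\mathcal L_r$ is empty. For $r>L$, choosing a sign and $L+1$ positions that carry it gives $|\mathcal L_r|\le2\binom r{L+1}2^{r-L-1}$. Summation yields \eqref{count}.
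\end{proof}

We next set up the entropy estimates. Call a continuous function $U$ on $\mathcal X$ \emph{regular} if $\osc_iU\le C$ and $\osc_{ij}U\le Ce^{-cd(i,j)}$ for all $i\neq j$. Let $\pi\propto e^{-U}\prod_j\nu_j$ with $U$ regular, and write $\pi F=\int F\,d\pi$. Let $G_\Lambda$ be the kernel that resamples the blocks in $\Lambda$ from $\pi$, given the other blocks. For $F$ bounded above and away from zero, define
\[
\psi(u,v)=u\log(u/v)-u+v\ge0,\qquad \Ent_\Lambda F=\pi\psi(F,G_\Lambda F),\qquad \Ent F=\pi\psi(F,\pi F).
\]
We use three standard facts. First, if $\varphi>0$ does not depend on $\x_\Lambda$, then $\pi\psi(F,\varphi)=\Ent_\Lambda F+\pi\psi(G_\Lambda F,\varphi)$. Hence
\begin{equation}\label{var}
\Ent_\Lambda F=\min_\varphi\pi\psi(F,\varphi),\qquad \Ent F=\Ent_\Lambda F+\Ent(G_\Lambda F).
\end{equation}
Second, $\psi$ is jointly convex and homogeneous of degree one. So for finite nonnegative kernels $Q_1,Q_2$,
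\begin{equation}\label{logsum}
\psi(Q_1F_1+Q_2F_2,\;Q_1\varphi_1+Q_2\varphi_2)\le Q_1\psi(F_1,\varphi_1)+Q_2\psi(F_2,\varphi_2).
\end{equation}
Third,
\begin{equation}\label{crude}
\Ent_\Lambda F\le e^{C|\Lambda|}\sum_{j\in\Lambda}\Ent_jF .
\end{equation}
For a product measure, this inequality holds with constant one \cite[Proposition 5.6]{Ledoux}. Given $\x_{\Lambda^c}$, the density of $\pi$ with respect to $\prod_{j\in\Lambda}\nu_j$ lies between $e^{-C|\Lambda|}$ and $e^{C|\Lambda|}$. The minimum formula in \eqref{var} then gives \eqref{crude}; this is the Holley--Stroock perturbation argument.

\begin{lem}\label{lem:at}
If $U$ is regular, then $\Ent F\le C\sum_{j=1}^m\Ent_jF$. The constant does not depend on the measures $\nu_j$.
\end{lem}

\begin{proof}
List the blocks in the order $0,1,-1,2,-2,\dots$, and label them by their positions in this list. Neighbors have labels differing by at most two. In the new labels, therefore, $\osc_{aa'}U\le Ce^{-c|a-a'|}$.

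Let $I$ be an interval of labels, divided into consecutive nonempty intervals $I_1,I_2,I_3$ with $|I_2|=r^2$. Denote their variables by $u,o,v$. In the first two steps we condition on $\x_{I^c}$ and keep the notation $\pi$.

\emph{Step 1: decay of dependence.} We claim that, for some $\eta\le Ce^{-cr}$ and all $u$,
\begin{equation}\label{psi}
e^{-\eta}\pi(dv)\le\pi(dv|u)\le e^{\eta}\pi(dv).
\end{equation}
For $J\subset I$, let $U(J)$ be the value of $U$ after the blocks in $I\setminus J$ are set to fixed reference values. By telescoping, $U$ is a sum of a constant, of single-block terms, and of the terms
\[
U_{aa'}=U([a,a'])-U((a,a'])-U([a,a'))+U((a,a')),\qquad a<a'.
\]
The term $U_{aa'}$ depends only on the blocks in $[a,a']$, and $|U_{aa'}|\le Ce^{-c(a'-a)}$.

Divide $I_2$ into $r$ cells of length $r$, and regard $I_1,I_3$ as cells $0$ and $r+1$. Delete the terms whose endpoints lie in cells that are neither equal nor adjacent. Each deleted term has $a'-a>r$ and crosses a cell boundary. Their total size is thus at most $C(r+1)\sum_{l>r}le^{-cl}\le Ce^{-cr}$. The remaining terms across any one boundary have total size at most $C\sum_lle^{-cl}\le C$.

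Under the resulting measure $\tilde\pi$, the cells form a Markov chain. By the last bound, its transition kernels satisfy $\mathcal K_l(y,\cdot)\le\Gamma\mathcal K_l(y',\cdot)$ for all $y,y'$, with $1<\Gamma\le C$. By Doeblin's argument, the laws of cell $r$ given $u$ and given $u'$ are within $(1-1/\Gamma)^r$ in total variation. For any event $E$ concerning $v$, it follows that
\[
|\tilde\pi(E|u)-\tilde\pi(E|u')|\le(1-1/\Gamma)^r\sup_y\mathcal K_r(y,E)\le\Gamma(1-1/\Gamma)^r\,\tilde\pi(E|u').
\]
Restoring the deleted terms changes conditional probabilities by factors of at most $\exp(Ce^{-cr})$. Hence $\pi(dv|u)\le e^\eta\pi(dv|u')$ for all $u,u'$. Averaging over either argument gives \eqref{psi}.

\emph{Step 2: two overlapping intervals.} Put $J=I_2\cup I_3$ and $J'=I_1\cup I_2$. Let $Q$ be the kernel that keeps $u$ and draws $(o,v)$ with weight $e^{-\eta}\pi(dv)\pi(do|u,v)$. By \eqref{psi}, $0\le G_J-Q\le2\eta G_J$. Since $G_{J'}F$ depends only on $v$,
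\[
QG_{J'}F+(G_J-Q)(\pi F)=e^{-\eta}\pi F+(1-e^{-\eta})\pi F=\pi F .
\]
Thus \eqref{logsum} gives
\[
\psi(G_JF,\pi F)\le G_J\psi(F,G_{J'}F)+2\eta\,G_J\psi(F,\pi F).
\]
Integrate, use the second identity in \eqref{var}, and average over $\x_{I^c}$. For the original measure, we obtain
\begin{equation}\label{two}
(1-Ce^{-cr})\Ent_IF\le\Ent_JF+\Ent_{J'}F .
\end{equation}

\emph{Step 3: recursion.} Let $\gamma(s)$ be the smallest constant such that $\Ent_IF\le\gamma(s)\sum_{j\in I}\Ent_jF$ for all $F$ and all intervals with $|I|\le s$. Let $s$ exceed a large constant $s_0$, let $2s/3<|I|\le s$, and put $r=\lfloor s^{1/4}\rfloor$. There are $r$ disjoint choices of $I_2$ that leave at least $|I|/3$ labels on each side. For each choice, $|J|,|J'|\le2s/3$. A label belongs to $J\cap J'$ for at most one choice. Averaging \eqref{two} over the choices therefore yields
\[
\gamma(s)\le\frac{1+1/r}{1-Ce^{-cr}}\,\gamma(2s/3)\le(1+Cs^{-1/4})\gamma(2s/3).
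\]
The product of these factors over the successive scales is bounded, and $\gamma(s_0)\le e^{Cs_0}$ by \eqref{crude}.
\end{proof}

\subsection*{Main lemmas and their proofs}
Assumptions \ref{lip} and \ref{post} hold throughout this subsection, and $\ve_L$ stands for $\ve_L(T)$. We use Theorem \ref{thm:run}, whose proof below needs only Lemma \ref{lem:walk}.

Let $q_i(\x,\xi)$ and $\pi_i(\x,\xi)$ be the conditional prior and posterior densities of block $i$ with respect to $\nu_i$. The exact MwG update is the $\pi$-reversible kernel
\[
P_ig(\x)=\int p_i(\x,\xi)g(\x^{i,\xi})\,\nu_i(d\xi)+\bar p_i(\x)g(\x),
\]
where $p_i(\x,\xi)=q_i(\x,\xi)\min\{1,e^{\ell(\x)-\ell(\x^{i,\xi})}\}$ and $\bar p_i=1-\int p_i\,d\nu_i$. A sweep is $P=P_1\cdots P_m$.

\begin{lem}\label{lem:reg}
The blocks of all exact and stored trajectories of runs in $\mathcal X$ are bounded by $C$. The functions $\ell$ and $U=V+\ell$ are regular. There are a constant $\alpha\in(0,1)$ and numbers $\beta_{ij}=Ce^{-cd(i,j)}$ such that
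\begin{equation}\label{kernel}
\alpha\le p_i,q_i,\pi_i\le\alpha^{-1},\qquad \osc_jp_i(\cdot,\xi)\le\beta_{ij},\qquad\osc_j\bar p_i\le\beta_{ij}\qquad(j\ne i).
\end{equation}
\end{lem}

\begin{proof}
Gronwall's inequality for $\max_j\|\Phi_j(\x,t)\|$ bounds the exact trajectories. The stored ones are then bounded by \eqref{main}, since $D^k\le2M$ and $\ve_L\le2e^{4\kappa T}$. So each $\ell_j$ is $C$-Lipschitz on a ball containing all the values that occur.

Let $d(i,j)=r\ge1$. Apply Theorem \ref{thm:run} to one update at $i$ with radius $r-1$. Block $j$ is not recomputed, so
\begin{equation}\label{influence}
\osc_i\,\ell_j(\Phi_j(\cdot,T))\le C\ve_{r-1}\le Ce^{-r}.
\end{equation}
For $r=0$, the left side is at most $C$. Consequently
\[
\osc_{ii'}\,\ell_j(\Phi_j(\cdot,T))\le Ce^{-\max\{d(i,j),d(i',j)\}}\le Ce^{-d(i,i')/4}e^{-d(i,j)/2}.
\]
Summing these bounds over $j$ shows that $\ell$ is regular, and hence so is $U$.

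Finally, $1/q_i(\x,\xi)=\int e^{V(\x^{i,\xi})-V(\x^{i,\xi'})}\nu_i(d\xi')$, and the same formula with $U$ gives $\pi_i$. The logarithms of $q_i,\pi_i,p_i$ are therefore bounded, and $\osc_j\log p_i(\cdot,\xi)\le\osc_{ij}V+\osc_{ij}\ell$. This proves \eqref{kernel}.
\end{proof}

\begin{lem}\label{lem:sweep}
If $\mu$ has a bounded density with respect to $\pi$, then its relative entropy satisfies $\operatorname{KL}(\mu P\,\|\,\pi)\le e^{-c}\operatorname{KL}(\mu\,\|\,\pi)$.
\end{lem}

\begin{proof}
By approximation, we may assume that $F_0=d\mu/d\pi$ is bounded away from zero. By reversibility, the successive densities are $F_i=P_iF_{i-1}$. Put $e_i=\Ent_iF_{i-1}$.

By \eqref{kernel}, $P_i=\alpha^2G_i+(1-\alpha^2)P_i'$ for a Markov kernel $P_i'$ that preserves $\pi$. Convexity and \eqref{var} give
\begin{equation}\label{drop}
\Ent F_i\le\alpha^2\Ent(G_iF_{i-1})+(1-\alpha^2)\Ent F_{i-1}=\Ent F_{i-1}-\alpha^2e_i .
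\end{equation}
Since $P_iG_i=G_i$, \eqref{var} and \eqref{logsum} also give $\Ent_iF_i\le e_i$.

We now estimate how an update at $i$ affects $\Ent_j$ for $j\ne i$. Define $Q$ like $P_i$, with $p_i(\x,\xi)$ and $\bar p_i(\x)$ replaced by their minima over $\x_j$. By \eqref{kernel},
\[
0\le P_i-Q\le\beta_{ij}(\alpha^{-1}G_i+\mathrm{Id}).
\]
The function
\[
\varphi=QG_jF+(P_i-Q)G_{\{i,j\}}F=QG_jF+(1-Q1)\,G_{\{i,j\}}F
\]
does not depend on $\x_j$. By \eqref{var} and \eqref{logsum},
\[
\Ent_j(P_iF)\le\pi Q\psi(F,G_jF)+\pi(P_i-Q)\psi(F,G_{\{i,j\}}F)\le\Ent_jF+C\beta_{ij}\Ent_{\{i,j\}}F .
\]
Applying \eqref{crude} to the last term gives
\[
\Ent_jF_i\le(1+C\beta_{ij})\Ent_jF_{i-1}+C\beta_{ij}e_i .
\]
Iterate this over $i=j+1,\dots,m$, starting from $\Ent_jF_j\le e_j$. The row and column sums of $\beta$ are bounded, so $\Ent_jF_m\le C(e_j+\sum_{i>j}\beta_{ij}e_i)$. Lemma \ref{lem:at} and \eqref{drop} now give
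\[
\Ent F_m\le C\sum_j\Ent_jF_m\le C\sum_ie_i\le C(\Ent F_0-\Ent F_m).
\]
Rearranging proves the claim.
\end{proof}

The next lemma limits how far information travels during a sweep. Its random radii are in the spirit of Kalikow \cite{Kalikow}.

\begin{lem}\label{lem:speed}
Let $k,r\ge1$ be integers and let $\Lambda=\bigcup_{a\in A}B(a,kr^2)$. Consider two chains that initially agree on $\Lambda$ and perform the same $k$ sweeps, of which the first may be incomplete. Both use $P_i$ for $i\in\Lambda$. Outside $\Lambda$, each either uses $P_i$ or leaves the block unchanged. They can be coupled so that their final states agree on $A$, except with probability at most $C|A|k^2e^{-cr}$.
\end{lem}

\begin{proof}
Suppose two states agree on $B(i,s)$, where $s\ge0$. By \eqref{kernel}, the laws of their updated $i$th blocks are within
\[
\theta_s=\min\{1-\alpha,Ce^{-cs}\}
\]
in total variation. At each update in $\Lambda$, draw an independent uniform variable $\zeta$. Use a maximal coupling in which the new blocks agree whenever $\zeta$ exceeds the actual total variation distance. Put $\varrho_i=\min\{s\ge0:\zeta>\theta_s\}$. These radii are independent, with $\Prob(\varrho_i>s)=\theta_s$. Agreement on $B(i,\varrho_i)$ before the update implies agreement at $i$ after it.

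Call a set $J\subset\Lambda$ \emph{closed} in a sweep if $B(i,\varrho_i)\subset J$ for all $i\in J$. (In an incomplete sweep, draw unused radii for the skipped blocks.) Agreement on a closed set persists throughout that sweep.

Fix $a\in A$ and $R\in\{0,r^2,\dots,(k-1)r^2\}$, and put $R_l=R+lr$. For $l=1,\dots,r$, let $E_l$ be the event that
\[
\varrho_i\le R_l-d(a,i)\quad\text{whenever }R_{l-1}<d(a,i)\le R_l .
\]
These events are independent. At most two blocks lie at each distance from $a$, so each event has probability at least $\prod_{s\ge0}(1-\theta_s)^2\ge c$. If $E_l$ occurs and all radii in $B(a,R+r^2)$ are at most $r$, then $B(a,R_l)$ is closed. Hence there is a closed set between $B(a,R)$ and $B(a,R+r^2)$, except with probability at most
\[
(2kr^2+1)\theta_r+(1-c)^r\le Cke^{-cr}.
\]
Apply this in sweep $s$ with $R=(k-s)r^2$, and take a union bound over $s$ and $a$.
\end{proof}

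\begin{lem}\label{lem:mix}
Let $g:\mathcal X\to[0,1]$ depend only on $\x_A$, with $A\neq\emptyset$. Put $g_{i,k}=P_{i+1}\cdots P_mP^kg$. Then
\begin{equation}\label{mix}
\sup_{\x}|P^kg(\x)-\pi g|\le C|A|e^{-ck},\qquad\sum_{k\ge0}\sum_{i=1}^m\osc_ig_{i,k}\le C|A|^2 .
\end{equation}
\end{lem}

\begin{proof}
Fix a reference state $\bar\x$ and a set $\Lambda$ of $N\ge1$ blocks. Freeze each block $j\notin\Lambda$ by replacing $\mathcal X_j$ with $\{\bar\x_j\}$ and $\nu_j$ with the point mass there. Our assumptions still hold with the same constants, and the updates in $\Lambda$ are unchanged. Let $\pi^\Lambda$ be the posterior of this frozen system.

Run the frozen chain for $s\ge1$ sweeps from any state. Let $E$ be the event that every block in $\Lambda$ has accepted a proposal. By \eqref{kernel}, $\Prob(E^c)\le N(1-\alpha)^s$. On $E$, each free block equals one of its $s$ proposals. Given the past, each proposal has density at most $\alpha^{-1}$. So, for each of the $s^N$ ways to select one proposal per block, the selected vector has density at most $\alpha^{-N}$ with respect to $\prod_{j\in\Lambda}\nu_j$. The density of $\pi^\Lambda$ with respect to this product is at least $e^{-CN}$.

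If $\Prob(E)\ge1/2$, the law of the state given $E$ therefore has density at most $2(Cs)^N$ with respect to $\pi^\Lambda$. Its relative entropy is at most $CN\log(Cs)$. After at least $s$ further sweeps, Lemma \ref{lem:sweep} and Pinsker's inequality bound the total variation distance of the chain from $\pi^\Lambda$ by
\[
2N(1-\alpha)^s+\big(CN\log(Cs)\,e^{-cs}\big)^{1/2}.
\]
This bound is trivial if $\Prob(E)<1/2$. Thus the frozen chain is within $CNe^{-ck}$ of $\pi^\Lambda$ after $k$ sweeps, from any starting state.

For $k\ge1$, take $\Lambda=\bigcup_{a\in A}B(a,k^3)$, so that $N\le3|A|k^3$. Apply Lemma \ref{lem:speed} with $r=k$ to the full chain started at $\x$ and the frozen chain started at $(\x_\Lambda,\bar\x_{\Lambda^c})$. This gives
\[
|P^kg(\x)-\pi^\Lambda g|\le C|A|k^3e^{-ck}.
\]
The number $\pi^\Lambda g$ does not depend on $\x$, and $\pi P^kg=\pi g$. The first bound in \eqref{mix} follows after decreasing $c$. It is trivial for $k=0$.

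That bound implies $\osc_ig_{i,k}\le C|A|e^{-ck}$. We also have
\[
\osc_ig_{i,k}\le C|A|(k+1)^2\exp\Big(-c\sqrt{d(i,A)/(k+1)}\Big).
\]
This is trivial if $d(i,A)\le k+1$. Otherwise, it follows from Lemma \ref{lem:speed} with $k+1$ sweeps and the largest $r$ such that $(k+1)r^2<d(i,A)$. Take the geometric mean of the two estimates. At most $2|A|$ blocks lie at each distance from $A$, and $\sum_{l\ge0}e^{-c\sqrt{l/(k+1)}}\le C(k+1)$. Hence
\[
\sum_i\osc_ig_{i,k}\le C|A|^2(k+1)^2e^{-ck},
\]
which is summable in $k$.
\end{proof}

\begin{lem}\label{lem:step}
Let $\X^s$ be the a-MwG state after $s$ block proposals, and let $i$ be the block visited at step $s$. For every bounded measurable $g$,
\[
\big|\E[g(\X^s)-P_ig(\X^{s-1})]\big|\le C\ve_L\osc_ig .
\]
\end{lem}

\begin{proof}
Let $\x,\z$ be the current state and trajectory, and let $\x',\z'$ be the proposed ones. The exact log likelihood ratio is $\ell(\x)-\ell(\x')$, while a-MwG uses $\sum_{j\in B_i}[\ell_j(\z_j(T))-\ell_j(\z'_j(T))]$. By Lemma \ref{lem:reg}, their difference is at most a constant times
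\[
\sum_{j\notin B_i}\osc_i\,\ell_j(\Phi_j(\cdot,T))+\sum_{j\in B_i}\|\z'_j(T)-\Phi_j(\x',T)\|+\sum_{j\in B_i}\|\z_j(T)-\Phi_j(\x,T)\|.
\]
By \eqref{influence}, the first sum is at most $C\sum_{r\ge L}\ve_r\le Ce^{\kappa T}\ve_L$. By \eqref{fresh}, the second is at most $C(2L+1)\ve_{L+1}\le C\ve_L$.

The third sum vanishes if no proposal has yet been accepted; in that case put $\chi_s=s$. Otherwise, let the last acceptance have occurred at step $s-\chi_s$, with center $i'$. Use \eqref{fresh} on $B_i\cap B_{i'}$ and \eqref{main} on $B_i\setminus B_{i'}$. The center moves by one block per step, so $|B_i\setminus B_{i'}|\le\min\{\chi_s,2L+1\}$. Altogether, the two log ratios differ by at most
\begin{equation}\label{ratio}
C\ve_L\min\{\chi_s,2L+1\}.
\end{equation}

The quantity $(2L+1)\ve_L$ is bounded uniformly in $L$, and $|\ell(\x)-\ell(\x')|\le C$. So every a-MwG proposal is accepted with probability at least $c$, whatever the past. It follows that $\Prob(\chi_s>r)\le(1-c)^r$ and $\E\chi_s\le C$. The map $u\mapsto\min\{1,e^u\}$ is $1$-Lipschitz. By \eqref{ratio}, the expected absolute difference of the two acceptance probabilities is thus at most $C\ve_L$. Both updates use the same proposal law, and $|g(\x')-g(\x)|\le\osc_ig$. The claim follows.
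\end{proof}

\subsection*{Proofs of the theorems and propositions}

\begin{proof}[Proof of Theorem \ref{thm:run}]
Fix $k$. We compare every stored version with the exact solution for the final state. For $0\le q\le k$, set
\[
u_{j,q}(t)=\|\z^q_j(t)-\Phi_j(\x^k,t)\|_{L^2}.
\]
By induction on $q$, these processes are adapted and have finite moments of all orders, and $\z^q(0)=\x^q$. Thus $u_{j,q}(0)=\|\x^q_j-\x^k_j\|\le D^k_j$.

If $p=\tau_j(q)$, then $\z^q_j=\z^p_j$ solves the $j$th equation of \eqref{sde} with neighbors $\z^p_{j-1}$ and $\z^p_{j+1}$. Define a nonnegative matrix $\mathsf N$, indexed by the pairs $(j,q)$, by
\[
(\mathsf Nu)_{j,q}=u_{j-1,\tau_j(q)}+u_{j+1,\tau_j(q)},
\]
and put $\lambda=\kappa+C_{\sig}/2$. It\^o's formula, Assumption \ref{lip} and the Cauchy--Schwarz inequality give, for almost every $t$,
\[
\frac d{dt}u_{j,q}^2\le2\kappa u_{j,q}\big(u_{j,q}+(\mathsf Nu)_{j,q}\big)+C_{\sig}u_{j,q}^2=2u_{j,q}\big(\lambda u_{j,q}+\kappa(\mathsf Nu)_{j,q}\big).
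\]
Integrate the derivative of $(u_{j,q}^2+\delta)^{1/2}$ and let $\delta\downarrow0$. We obtain the entrywise inequality
\begin{equation}\label{volterra}
u(t)\le u(0)+\int_0^t(\lambda\,\mathrm{Id}+\kappa\mathsf N)u(s)\,ds .
\end{equation}
Iterating it gives $u(t)\le e^{\lambda t}e^{\kappa t\mathsf N}u(0)$.

The entry $(\mathsf N^ru(0))_{j,k}$ is the sum of $u_{j_r,q_r}(0)$ over the walks \eqref{walk}. By Lemma \ref{lem:walk}, only words in $\mathcal L_r$ contribute. Therefore
\begin{equation}\label{expand}
u_{j,k}(t)\le e^{\lambda t}\sum_{r\ge0}\frac{(\kappa t)^r}{r!}\sum_{s\in\mathcal L_r}D^k_{j+s_1+\dots+s_r}.
\end{equation}
By \eqref{count}, the coefficients on the right have sum at most $\ve_L(t)$. Grouping them by $s_1+\dots+s_r$ modulo $m$, and dividing by $\ve_L(t)$, defines the weights and proves \eqref{main}. The case $t=0$ is trivial.

If $j\in B_{i_k}$, then $\tau_j(k)=k$ and $u_{j,k}(0)=0$. The entry $(j,k)$ of \eqref{volterra}, together with \eqref{main} and Gronwall's inequality, gives
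\[
u_{j,k}(t)\le2\kappa D^k\int_0^te^{\lambda(t-s)}\ve_L(s)\,ds\le2\ve_{L+1}(t)D^k .
\]

For additive noise, the forcing cancels in $\z_j^q-\Phi_j(\x^k,\cdot)$. The Euclidean norms of these differences then satisfy \eqref{volterra} with $\lambda=\kappa$, for every path and every run. The rest of the proof is unchanged.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:euler}]
Define $u_{j,q}$ as above for the discretized processes. The noise increment is conditionally centered. So the current error plus the difference of the noise terms has $L^2$ norm at most $\sqrt{1+C_{\sig}h}\,u_{j,q}\le(1+C_{\sig}h/2)u_{j,q}$. Adding the drift gives
\[
u(t+h)\le\big((1+\lambda h)\mathrm{Id}+\kappa h\mathsf N\big)u(t).
\]
For $t=Jh$, expand the $J$th power and use
\[
\binom Jr(1+\lambda h)^{J-r}(\kappa h)^r\le e^{\lambda t}\frac{(\kappa t)^r}{r!}.
\]
This proves \eqref{expand}, and hence \eqref{main}. For $j\in B_{i_k}$, the same recursion gives
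\[
u_{j,k}(t)\le2\kappa hD^k\sum_{a=0}^{J-1}e^{\lambda(t-ah)}\ve_L(ah)\le2\ve_{L+1}(t)D^k,
\]
because $h\sum_{a<J}(ah)^{L+1}\le t^{L+2}/(L+2)$. For additive noise, these steps hold path by path.

For \eqref{adaptive}, let $u_{j,q}$ denote the Euclidean norm of the error. Every run satisfies
\[
u_{j,q}(t+h)\le\gamma_j(t)u_{j,q}(t)+\kappa h(\mathsf Nu(t))_{j,q},
\]
where $\gamma_j(t)=1+\kappa h+\sqrt{C_{\sig}}\,\|\W_j(t+h)-\W_j(t)\|$. Unrolling $J$ steps gives a sum over words in $\{-1,0,1\}^J$. A letter $0$ keeps the current pair of indices and contributes a factor $\gamma$. A letter $\pm1$ performs a step of \eqref{walk} and contributes $\kappa h$. By Lemma \ref{lem:walk}, a word contributes only if its nonzero letters form an element of some $\mathcal L_r$.

Let $\Xi_j(t)$ be the total weight of such words. The weights depend on the blocks visited, but not on the run, so the first bound in \eqref{adaptive} holds. The factors in one word come from different time steps and are independent. Also $\|\gamma_j(t)\|_{L^2}\le1+\kappa h+\sqrt{bC_{\sig}h}$. Hence
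\[
\|\Xi_j(t)\|_{L^2}\le e^{(\kappa+\sqrt{bC_{\sig}/h})t}\sum_r\binom Jr(\kappa h)^r|\mathcal L_r| ,
\]
and \eqref{count} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:gauss}]
We may assume that $\ve_L=\ve_L(T)\le1$. The conditional prior mean of a block minimizes $\x^{\top}\Sigma^{-1}\x$ over that block. A proposal thus increases this quadratic form by at most $\|\zeta\|^2$, where $\zeta\sim\mathcal N(0,\mathbf I_b)$ generates the proposal. Let $Y$ be the largest Euclidean norm of an a-MwG state or proposal during $K$ sweeps. Summing the increases gives $\E Y^2\le Mn(K+1)$.

Put $Z=\max_a\|\Phi^{(a)}(0,T)\|$. Gronwall's inequality gives $\E Z^2\le CnS$ and $\|\Phi^{(a)}(\x,T)\|\le C\|\x\|+Z$. By the pathwise part of Theorem \ref{thm:run}, each stored or candidate trajectory is within $2\sqrt m\,\ve_LY$ of the exact one at time $T$, in Euclidean norm. The logarithm of a sum of exponentials is $1$-Lipschitz in the maximum norm of the exponents. So every log likelihood evaluated by a-MwG has error at most
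\[
C\sqrt m\,\ve_LY\big(\sqrt n+\sqrt m\,Y+Z\big).
\]
The expectation of this quantity is at most $Cn^2K\sqrt S\,\ve_L$.

At the first disagreement, the common uniform variable lies between the exact and approximate acceptance probabilities of the a-MwG proposal. These differ by at most twice the displayed error. A union bound over the $mK$ steps proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bias}]
Let $g:\mathcal X\to[0,1]$ depend only on $\x_A$, and let $i(s)$ be the block visited at step $s$. Put $g_{mK}=g$ and $g_{s-1}=P_{i(s)}g_s$, so that $g_0=P^Kg$. Then
\[
\E g(\X^{(K)})-P^Kg(\x^0)=\sum_{s=1}^{mK}\E\big[g_s(\X^s)-P_{i(s)}g_s(\X^{s-1})\big].
\]
For $s=m(K-1-k)+i$ with $1\le i\le m$, the function $g_s$ is $g_{i,k}$ of Lemma \ref{lem:mix}. By Lemmas \ref{lem:step} and \ref{lem:mix}, the sum is bounded in absolute value by
\[
C\ve_L(T)\sum_{k,i}\osc_ig_{i,k}\le C|A|^2\ve_L(T).
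\]
Lemma \ref{lem:mix} also gives $|P^Kg(\x^0)-\pi g|\le C|A|e^{-cK}$. Taking the supremum over $g$ proves \eqref{bias}.

The dynamics entered only through the continuity and boundedness of $\Phi$, and through \eqref{main} and \eqref{fresh}. For the Euler scheme these properties hold uniformly in $h$, by the discrete Gronwall inequality and Theorem \ref{thm:euler}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:l96}]
With $J_p=u_{p-1}u_pu_{p+1}$, equation \eqref{l96} gives $u_p\dot u_p=J_p-J_{p-1}-u_p^2+8u_p$. Put $\rho=768M^2$. For a component $a$, let $\phi_p=e^{-d(p,a)/\rho}$, using cyclic distance between components, and set $\mathcal E_a=\sum_p\phi_pu_p^2$. Then
\[
\sum_p\phi_p\le3\rho,\qquad|\phi_p-\phi_{p+1}|\le\frac2\rho\sqrt{\phi_p\phi_{p+1}} .
\]
Summation by parts, the Cauchy--Schwarz inequality and $8u_p\le u_p^2/4+M^2$ yield
\[
\tfrac12\dot{\mathcal E}_a\le\Big(\frac2\rho\|u\|_\infty-\frac34\Big)\mathcal E_a+3\rho M^2 .
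\]
Initially $\mathcal E_a\le3\rho M^2$. Suppose there is a first time at which some $\mathcal E_a$ reaches $12\rho M^2=(96M^2)^2$. At that time $\|u\|_\infty^2\le\max_a\mathcal E_a=(96M^2)^2$. For the index that reaches this level, $\frac12\dot{\mathcal E}_a\le-6\rho M^2+3\rho M^2<0$, which is impossible. This proves the first claim.

Now clip every argument of the drift to $[-M',M']$, where $M'=96M^2+1$. The $p$th component of the clipped drift has Lipschitz constants $M',2M',1,M'$ in $u_{p-2},u_{p-1},u_p,u_{p+1}$, respectively. So the clipped system satisfies the Lipschitz condition with $\kappa=4M'+1$, and its block drift at the origin has norm $8\sqrt b$.

By the first claim, both systems have the same exact solutions from $[-M,M]^n$. Runs in this cube have $D^k\le2\sqrt b\,M$. By Theorem \ref{thm:run} and the condition on $L$, every stored trajectory of the clipped system stays in $[-M',M']^n$. It therefore solves the unclipped local equations. By uniqueness and induction on $k$, both systems have the same stored trajectories along every such run. Their posteriors and a-MwG samplers thus coincide, and Theorems \ref{thm:run} and \ref{thm:bias} apply.
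\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
Let $\f_j=\kappa\x_{j-1}$ for $1\le j\le L+1$, and let all other coefficients vanish. Under the prior, let $\x_0$ be uniform on $\{0,1\}$ and let every other block equal $0$. Then $\Phi_{L+1}(\x,T)=\theta\x_0$. Since $L+1\notin B_0$, changing $\x_0$ from $0$ to $1$ leaves the stored value of block $L+1$ at zero. This proves the first claim.

Set $\ell_{L+1}(v)=\frac12(v+1)^2$, and $\ell_j=0$ otherwise. An a-MwG proposal at block $0$ never changes the computed likelihood, so it is always accepted. After every sweep, block $0$ is therefore uniform on $\{0,1\}$. The posterior odds of $1$ against $0$ are $e^{-\theta-\theta^2/2}$. The total variation distance is thus $\frac12\tanh(\theta/2+\theta^2/4)\ge\frac12\tanh(\theta/2)$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BR} A. Blanca and M. T. Rafid. Optimal mixing of the systematic scan dynamics via approximate tensorization of entropy. arXiv:2609.05750 (2026).
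\bibitem{Cesi} F. Cesi. Quasi-factorization of the entropy and logarithmic Sobolev inequalities for Gibbs random fields. \emph{Probab. Theory Related Fields} 120, 569--584 (2001).
\bibitem{CMT} N. Chen, A. J. Majda and X. T. Tong. Spatial localization for nonlinear dynamical stochastic models for excitable media. arXiv:1901.07318 (2019).
\bibitem{CCNW} Y. Chen, X. Cheng, J. Niles-Weed and J. Weare. Convergence of unadjusted Langevin in high dimensions: delocalization of bias. arXiv:2408.13115 (2024).
\bibitem{CLT} T. Cui, S. Liu and X. T. Tong. Stein's method for marginals on large graphical models. arXiv:2410.11771 (2024).
\bibitem{DPP} P. Dai Pra, A. M. Paganoni and G. Posta. Entropy inequalities for unbounded spin systems. \emph{Ann. Probab.} 30, 1959--1976 (2002).
\bibitem{HS89} R. Holley and D. Stroock. Uniform and $L^2$ convergence in one dimensional stochastic Ising models. \emph{Comm. Math. Phys.} 123, 85--93 (1989).
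\bibitem{Kalikow} S. Kalikow. Random Markov processes and uniform martingales. \emph{Israel J. Math.} 71, 33--54 (1990).
\bibitem{LZ} D. Lacker and F. Zhou. A hierarchical entropy method for the delocalization of bias in high-dimensional Langevin Monte Carlo. arXiv:2509.08619 (2025).
\bibitem{Ledoux} M. Ledoux. \emph{The Concentration of Measure Phenomenon}. American Mathematical Society (2001).
\bibitem{LR} E. H. Lieb and D. W. Robinson. The finite group velocity of quantum spin systems. \emph{Comm. Math. Phys.} 28, 251--257 (1972).
\bibitem{LT} Q. Liu and X. T. Tong. Accelerating Metropolis-within-Gibbs sampler with localized computations of differential equations. \emph{Stat. Comput.} 30 (2020). arXiv:1906.10541.
\bibitem{Mitra} D. Mitra. Asynchronous relaxations for the numerical solution of differential equations by parallel processors. \emph{SIAM J. Sci. Statist. Comput.} 8, s43--s58 (1987).
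\bibitem{MTM} M. Morzfeld, X. T. Tong and Y. M. Marzouk. Localization for MCMC: sampling high-dimensional posterior distributions with local structure. \emph{J. Comput. Phys.} 380, 1--28 (2019).
\bibitem{TMM} X. T. Tong, M. Morzfeld and Y. M. Marzouk. MALA-within-Gibbs samplers for high-dimensional distributions with sparse conditional structure. \emph{SIAM J. Sci. Comput.} 42 (2020). arXiv:1908.09429.
\bibitem{Zeg} B. Zegarli\'nski. Log-Sobolev inequalities for infinite one dimensional lattice systems. \emph{Comm. Math. Phys.} 133, 147--162 (1990).
\bibitem{Zelik} S. Zelik. Spatially nondecaying solutions of the 2D Navier--Stokes equation in a strip. \emph{Glasgow Math. J.} 49, 525--588 (2007).
\end{thebibliography}

\end{document}
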